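\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MA}{\mathcal{MA}}
\newcommand{\ED}{\operatorname{ED}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}

\title{\textbf{Polar Degrees of Autocovariance Varieties\\ with Arbitrary Support}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Am\'endola and Pham found the dimension and degree of the autocovariance variety of a moving average random field whose coefficients fill a box in $\ZZ^d$. We allow any finite support and determine the degree, all higher polar degrees and the dual variety. Unless the support is an arithmetic progression, the polar degrees depend only on its size and on whether it is centrally symmetric. This gives a closed formula for the Euclidean distance degree of least squares estimation with generic weights. For order $(1,k)$ it is the number that Am\'endola and Pham conjectured for unit weights. We prove that this number is an upper bound for unit weights and is attained after a generic change of two weight parameters. For boxes of dimension at least nine, we show that unit weights give strictly fewer critical points than generic ones.
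\end{abstract}

\section{Introduction}

Moving averages are a basic model for spatial data with dependence of finite range. Given a set $A\subseteq\ZZ^d$ of $n$ lattice points and a white noise $(Z_t)_{t\in\ZZ^d}$, the \emph{moving average random field with support $A$} is
\begin{equation*}
Y_t=\sum_{k\in A}a_kZ_{t-k},\quad t\in\ZZ^d.
\end{equation*}
Its autocovariances are quadratic forms in the coefficients $a_k$, and they parametrize a projective variety $\MA_A$.

Am\'endola and Pham \cite{AP} introduced these \emph{autocovariance varieties} for boxes $A=[0,q]$. Their main theorem \cite[Theorem~3.9]{AP} says that the dimension is $n-1$ and that the degree is $2^{n-2}$ when $d>1$. The cost of fitting the model by least squares is measured by the Euclidean distance (ED) degree \cite{DHOST}, which the degree alone does not determine. From computations for $k\le4$, they conjectured that the ED degree for $q=(1,k)$ is $(3^{k+1}-1)^2/4$ \cite[Conjecture~5.3]{AP}. Their other conjecture, on a maximum likelihood degree, was proved by Am\'endola and Riffo \cite{AR}. We know of no later work on the degree or the ED degree.

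We strengthen the theorem of Am\'endola and Pham in two ways. The box is replaced by any finite set, which covers for instance nearest neighbor and seasonal models. The degree is replaced by the whole sequence of \emph{polar degrees} $\mu_0,\mu_1,\dots$, of which it is the first term. If $A$ is not an arithmetic progression, we prove that
\begin{equation}\label{eq:main}
\sum_{i}\mu_i(\MA_A)\,z^i=
\begin{cases}
P_{\lceil n/2\rceil}(z)\,P_{\lfloor n/2\rfloor}(z)&\text{if $A$ is centrally symmetric,}\\
P_n(z)&\text{otherwise,}
\end{cases}
\end{equation}
where $P_m(z):=\big((2+z)^m-z^m\big)/2$. Setting $z=0$ gives the degree, and setting $z=1$ gives the ED degree for generic weights.

\begin{example}
For $A=\{(0,0),(1,0),(0,1)\}$ the autocovariances are
\begin{align*}
\ga(0,0)&=a_{00}^2+a_{10}^2+a_{01}^2, & \ga(1,0)&=a_{00}a_{10},\\
\ga(0,1)&=a_{00}a_{01}, & \ga(1,-1)&=a_{10}a_{01}.
\end{align*}
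They parametrize Steiner's Roman surface in $\PP^3$. Here $P_3(z)=4+6z+3z^2$, in agreement with the classical fact that this surface is a quartic whose dual is a cubic. Adding the point $(1,1)$ makes the support symmetric, and \eqref{eq:main} becomes $P_2(z)^2=4+8z+4z^2$. The values $4$ and $16$ at $z=0$ and $z=1$ match the degree and the ED degree found by computer in \cite{AP}.
\end{example}

The coefficients of $P_m$ are the polar degrees of the quadratic Veronese variety of $\PP^{m-1}$ (cf.\ \cite{KMQS}). Polar degrees are preserved by generic linear projections \cite{Piene}, and ED degrees of convolutional networks have been computed by comparison with Segre--Veronese varieties \cite{Sh,SMK}. The projection that produces $\MA_A$ is not generic, and its differential can drop rank. Our main observation is that for a \emph{quadratic} map, generic identifiability already forces this degeneracy to be too small to affect any polar degree.

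Section~2 sets up the model. In Section~3 we prove a formula for quadratic maps and deduce \eqref{eq:main} in Theorem~\ref{thm:main}. The identifiability statement that it needs is proved in Section~4. In Section~5 we turn to estimation. Theorem~\ref{thm:ED} gives the ED degree for generic weights and characterizes the weights for which it drops. For $q=(1,k)$ with unit weights, we obtain the conjectured number as an upper bound, but we do not prove equality. Proposition~\ref{prop:two} gives equality once two weight parameters are made generic, while Proposition~\ref{prop:nine} shows that the analogous equality for unit weights fails for every box with $d\ge9$.

Our notation follows \cite{AP}. For a vector $q$ of positive integers, $[0,q]$ is the set of all $k\in\ZZ^d$ with $0\le k_i\le q_i$. We write $\preceq$ for the lexicographic order and $x^t=x_1^{t_1}\cdots x_d^{t_d}$. For a Laurent polynomial $f$, we denote the coefficient of $x^t$ by $[f]_t$ and put $f^*(x):=f(x^{-1})$, without complex conjugation. \emph{Generic} means outside a proper Zariski closed subset. Projective spaces and bundles parametrize lines.

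\section{Moving Average Random Fields}

\begin{definition}
Let $A\subseteq\ZZ^d$ be a nonempty set of $n$ points, and let $(Z_t)_{t\in\ZZ^d}$ be uncorrelated real random variables with mean zero and variance one. An \emph{$MA(A)$ random field} is a field $Y_t=\sum_{k\in A}a_kZ_{t-k}$ with real coefficients $a_k$. Its \emph{moving average polynomial} is $\theta(x)=\sum_{k\in A}a_kx^k$.
\end{definition}

The autocovariance $\ga(t)=\operatorname{Cov}[Y_0,Y_t]$ is the sum of $a_ka_{k+t}$ over all $k$ with $k,k+t\in A$. As in \cite[Proposition~2.2]{AP}, this can be written as
\begin{equation}\label{eq:gen}
\theta\theta^*=\sum_{t\in A-A}\ga(t)x^t .
\end{equation}

We call $A$ a \emph{progression} if $A=\{k,k+v,\dots,k+(n-1)v\}$ for some $k,v\in\ZZ^d$. We call it \emph{symmetric} if $A=c-A$ for some $c\in\ZZ^d$, which is then unique. Every box is symmetric, and a box is a progression only if $d=1$.

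Let $V=\CC^A$ be the space of complex Laurent polynomials with exponents in $A$. For symmetric $A$, the reflection $J\theta:=x^c\theta^*$ is a linear involution of $V$ that leaves \eqref{eq:gen} unchanged. Since $k\mapsto c-k$ has at most one fixed point, the eigenspaces of $J$ satisfy
\begin{equation}\label{eq:split}
V=V_+\oplus V_-,\qquad n_+:=\dim V_+=\lceil n/2\rceil,\qquad n_-:=\dim V_-=\lfloor n/2\rfloor .
\end{equation}

\section{Autocovariance Varieties}

As $\ga$ is even, we keep only the lags in $D:=\{t\in A-A: t\succeq0\}$. Put $W=\CC^D$ and $N=|D|-1$, and let $\Ga_A\colon V\to W$ be the quadratic map $\theta\mapsto(\ga(t))_{t\in D}$. The Laurent polynomial ring is a domain, so \eqref{eq:gen} gives $\Ga_A^{-1}(0)=\{0\}$ (cf.\ \cite[Lemma~3.7]{AP}). A homogeneous map with this property is finite. Its image is therefore a closed irreducible cone of dimension $n$.

\begin{definition}
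The \emph{autocovariance variety} $\MA_A\subseteq\PP^N$ is the projectivization of $\Ga_A(V)$. For $A=[0,q]$ we write $\MA_q$.
\end{definition}

\begin{proposition}\label{prop:dim}
The variety $\MA_A$ has dimension $n-1$. It equals $\PP^N$ if and only if $A$ is a progression.
\end{proposition}
\begin{proof}
We must show that $|D|=n$ exactly for progressions. A progression clearly has $|D|=n$. Conversely, list $A$ as $k_1\prec\dots\prec k_n$. If $|D|=n$, then $D$ consists of the vectors $k_j-k_1$. The vectors $k_j-k_2$ with $j\ge2$ are $n-1$ increasing elements of $D$, all smaller than $k_n-k_1$. Hence $k_j-k_2=k_{j-1}-k_1$ for all $j\ge2$, and $A$ is a progression.
\end{proof}

\subsection{Polar degrees}

Let $X\subsetneq\PP(W)$ be irreducible of dimension $n-1$, with affine cone $\hat X$. The \emph{conormal cone} $C_X\subseteq W\times W^*$ is the closure of the set of pairs $(\ga,\tau)$ in which $\ga$ is a smooth point of $\hat X$ and $\tau$ vanishes on the tangent space at $\ga$. It is irreducible of dimension $N+1$ and defines the \emph{conormal variety} $\mathcal N_X\subseteq\PP(W)\times\PP(W^*)$ of dimension $N-1$. With $H$ and $K$ the hyperplane classes of the two factors, the \emph{polar degrees} are
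\begin{equation*}
\mu_i(X)=\int_{\mathcal N_X}H^{\,n-1-i}K^{\,N-n+i},\quad 0\le i\le n-1 .
\end{equation*}
The image of $\mathcal N_X$ in $\PP(W^*)$ is the \emph{dual variety} $X^\vee$. We use two standard facts (see \cite{Piene} and \cite[Section~5]{DHOST}). First, $\mu_0(X)=\deg X$. Second, if $\mu_m(X)$ is the last nonzero polar degree, then $X^\vee$ has dimension $N-n+m$ and degree $\mu_m(X)$.

Table~\ref{tab} lists the values of \eqref{eq:main} for some small supports with $d=2$.

\begin{table}[ht]
\centering
\begin{tabular}{cclc}
\hline
$A$ & $n$ & $\mu_0,\mu_1,\dots$ & sum\\
\hline
$\{0,e_1,e_2\}$ & 3 & 4, 6, 3 & 13\\
$[0,(1,1)]$ & 4 & 4, 8, 4 & 16\\
$\{0,\pm e_1,\pm e_2\}$ & 5 & 8, 20, 18, 6 & 52\\
$[0,(1,2)]$ & 6 & 16, 48, 60, 36, 9 & 169\\
$[0,(1,3)]$ & 8 & 64, 256, 448, 448, 272, 96, 16 & 1600\\
$[0,(2,2)]$ & 9 & 128, 576, 1152, 1344, 1000, 480, 140, 20 & 4840\\
\hline
\end{tabular}
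\caption{Nonzero polar degrees of $\MA_A$}\label{tab}
\end{table}

\subsection{Quadratic maps}

A more general setting lets us treat symmetric and asymmetric supports together. In this subsection, $V=V_1\oplus\dots\oplus V_r$ is any complex vector space of dimension $n$, with summands of dimensions $n_j\ge1$. We write $\theta_j$ for the component of $\theta$ in $V_j$. The group $G=\{\pm1\}^r$ acts on $V$ by changing the signs of the components. Let $\Ga\colon V\to W$ be a homogeneous quadratic map, with $\dim W=N+1>n$, such that
\begin{enumerate}[(H1)]
\item $\Ga^{-1}(0)=\{0\}$,
\item $\Ga^{-1}(\Ga(\theta))=G\theta$ for generic $\theta\in V$.
\end{enumerate}
By (H1) the map $\Ga$ is finite. Let $X\subsetneq\PP(W)$ be the projectivization of its image.

Let $B$ be the symmetric bilinear map with $B(\theta,\theta)=\Ga(\theta)$, so that the differential of $\Ga$ at $\theta$ is $2B(\theta,\cdot)$. By (H2) the map $\Ga$ is $G$-invariant, and hence $B(V_i,V_j)=0$ for $i\ne j$. For $\tau\in W^*$, let $T_\tau$ be the symmetric matrix of the bilinear form $\tau\circ B$. It is block diagonal, with blocks $T_\tau^{(1)},\dots,T_\tau^{(r)}$. The equation $T_\tau\theta=0$ says that $\tau$ vanishes on the image of $B(\theta,\cdot)$. Finally, put
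\begin{equation*}
V^\circ=\{\theta\in V:\theta_j\ne0\text{ for all }j\},\qquad
S_e=\{\theta\in V^\circ:\dim\ker B(\theta,\cdot)=e\}.
\end{equation*}
Each $S_e$ is stable under rescaling the components $\theta_j$ separately.

The next two lemmas bound the degeneracy of the differential and describe the conormal cone.

\begin{lemma}\label{lem:corank}
For every $e\ge1$, the set $S_e$ is empty or has dimension at most $n-1-e$. In particular, $S_0$ is open and dense in $V$.
\end{lemma}
\begin{proof}
Let $\Delta\subsetneq V$ be a closed set outside of which (H2) holds, and let
\begin{equation*}
\mathcal Z=\{(\theta,\eta)\in V^\circ\times V:\ \eta\ne0,\ B(\theta,\eta)=0\}.
\end{equation*}
For $(\theta,\eta)\in\mathcal Z$ we have
\begin{equation}\label{eq:polarization}
\Ga(\theta+\eta)-\Ga(\theta-\eta)=4B(\theta,\eta)=0 .
\end{equation}
We claim that $\theta+\eta\in\Delta$. Otherwise $\theta-\eta=g(\theta+\eta)$ for some $g\in G$. If $g_j=-1$ for some $j$, then $\theta_j=0$. If $g$ is the identity, then $\eta=0$. Both are excluded, which proves the claim.

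The map $\mathcal Z\to\Delta$ given by $(\theta,\eta)\mapsto\theta+\eta$ has finite fibers, by \eqref{eq:polarization} and the finiteness of $\Ga$. Thus $\dim\mathcal Z\le n-1$. The part of $\mathcal Z$ over $S_e$ has dimension $\dim S_e+e$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:conormal}
The set $I=\{(\theta,\tau)\in V^\circ\times W^*:T_\tau\theta=0\}$ is irreducible of dimension $N+1$. Moreover,
\begin{equation}\label{eq:conormal}
C_X=\big\{(\Ga(\theta),\tau):\ \theta\in V,\ T_\tau\theta=0,\ \det T_\tau^{(j)}=0\text{ for all }j\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $I$ is cut out by $n$ equations, each of its components has dimension at least $N+1$. The fiber of $I$ over a point of $S_e$ is a vector space of dimension $N+1-n+e$. By Lemma~\ref{lem:corank}, the part of $I$ over $S_e$ has dimension at most $N$ when $e\ge1$. The part over $S_0$ is therefore dense in $I$. It is a vector bundle over $S_0$, so it is irreducible of dimension $N+1$.

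Let $\bar I$ be the closure of $I$ in $V\times W^*$. The equations in \eqref{eq:conormal} hold on $I$, hence on $\bar I$. Conversely, suppose that $(\theta,\tau)$ satisfies them. For each $j$ with $\theta_j=0$, choose a nonzero $\eta_j\in\ker T^{(j)}_\tau$. Then $(\theta+\varepsilon\sum\eta_j,\tau)\in I$ for all $\varepsilon\ne0$, so $(\theta,\tau)\in\bar I$.

Thus the right side of \eqref{eq:conormal} is the image of $\bar I$ under the finite map $\Ga\times\mathrm{id}$. It is closed and irreducible of dimension $N+1$. For generic $\theta$, the image of $B(\theta,\cdot)$ is the tangent space of $\hat X$ at $\Ga(\theta)$. Hence the right side contains a dense subset of $C_X$, and the two sets coincide.
\end{proof}

\begin{proposition}\label{prop:quadratic}
Under (H1) and (H2),
\begin{equation*}
\sum_i\mu_i(X)\,z^i=\prod_{j=1}^rP_{n_j}(z).
\end{equation*}
The dual variety $X^\vee$ has codimension $r$ and degree $n_1\cdots n_r$. Its prime ideal is generated by $\det T_\tau^{(1)},\dots,\det T_\tau^{(r)}$.
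\end{proposition}
\begin{proof}
Let $M=\PP(V_1)\times\dots\times\PP(V_r)$, with hyperplane classes $h_1,\dots,h_r$, and consider the bundle $E=\bigoplus_j\mathcal O_{\PP(V_j)}(-2)$ on $M$. On the fiber over $([\theta_1],\dots,[\theta_r])$, define a linear map to $W$ by
\begin{equation*}
\sum_jc_j\,\theta_j\otimes\theta_j\ \longmapsto\ \sum_jc_j\Ga(\theta_j)=\Ga\Big(\sum_j\sqrt{c_j}\,\theta_j\Big).
\end{equation*}
It is injective by (H1). We obtain a surjective morphism $\varphi\colon\PP(E)\to X$ with $\varphi^*\mathcal O(1)=\mathcal O_{\PP(E)}(1)$. The points of $\PP(E)$ with all $c_j\neq0$ correspond bijectively to the $G$-orbits of points $[\theta]\in\PP(V)$ with $\theta\in V^\circ$. The remaining points form a set of dimension at most $n-2$. By (H2), the map $\varphi$ is birational.

Next, let $\mathcal Y\subseteq M\times\PP(W^*)$ be the subscheme defined by $T^{(j)}_\tau\theta_j=0$ for $j=1,\dots,r$. The $j$th block gives $n_j$ equations of class $h_j+K$. As a set, $\mathcal Y$ is the quotient of $I\setminus\{\tau=0\}$ by the free scaling action of $(\CC^*)^{r+1}$. By Lemma~\ref{lem:conormal}, it is irreducible of dimension $N-r$, so it has the expected codimension $n$. Over the image of $S_0$ in $M$, the equations are $n$ independent linear conditions on $\tau$. Hence $\mathcal Y$ is generically reduced, and the variety $\mathcal Y$ has class
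\begin{equation*}
[\mathcal Y]=\prod_{j=1}^r(h_j+K)^{n_j}.
\end{equation*}

Let $E_{\mathcal Y}$ be the pullback of $E$ to $\mathcal Y$. By \eqref{eq:conormal}, the map $\varphi\times\mathrm{id}$ sends $\PP(E_{\mathcal Y})$ onto $\mathcal N_X$. It is birational because $\varphi$ is. So we may compute the polar degrees on $\PP(E_{\mathcal Y})$. The total Segre class of $E$ is $\prod_j(1-2h_j)^{-1}$. By \cite[Sections~3.1 and~3.2]{Fulton}, the class $H^{r-1+e}$ therefore pushes forward to
\begin{equation*}
\sum_{e_1+\dots+e_r=e}\ \prod_j(2h_j)^{e_j},
\end{equation*}
where all $e_j\ge0$. For $e<0$ this sum is zero. Taking $e=n-r-i$ gives
\begin{equation*}
\mu_i(X)=\sum_{e_1+\dots+e_r=n-r-i}\ \int_{M\times\PP(W^*)}K^{N-n+i}\prod_j(2h_j)^{e_j}(h_j+K)^{n_j}.
\end{equation*}
The integral extracts the coefficient of $K^N\prod_jh_j^{n_j-1}$. With $i_j=n_j-1-e_j$, we find
\begin{equation*}
\mu_i(X)=\sum_{\substack{i_1+\dots+i_r=i\\0\le i_j\le n_j-1}}\ \prod_j2^{\,n_j-1-i_j}\binom{n_j}{i_j},
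\end{equation*}
which is the coefficient of $z^i$ in $\prod_jP_{n_j}(z)$.

The last nonzero polar degree is $\mu_{n-r}=n_1\cdots n_r$, which gives the codimension and the degree of $X^\vee$. By \eqref{eq:conormal}, the $r$ determinants cut out $X^\vee$ as a set. They thus define a complete intersection of the same degree as $X^\vee$. This scheme is generically reduced and has no embedded components, so it is reduced.
\end{proof}

\begin{remark}
The identity \eqref{eq:polarization} is special to quadratic maps, and so is the conclusion. A cuspidal plane cubic is a birational projection of the twisted cubic without base points, yet $\mu_1$ drops from $4$ to $3$. Note also that the differential of $\Ga_A$ does degenerate. For $A=[0,q]$ and nonzero $\theta=(1+x_1)\rho$ in $V$, its kernel contains $(1-x_1)\rho$.
\end{remark}

\subsection{Moving average random fields}

We return to $\Ga_A$. Here $T_\tau$ is the generic symmetric multilevel Toeplitz matrix indexed by $A$. Its diagonal entries are $\tau_0$, and its $(k,l)$ entry is $\tau_{k-l}/2$ for $k\succ l$. For symmetric $A$, it splits along \eqref{eq:split} into two blocks $T_\tau^+$ and $T_\tau^-$, as is familiar for centrosymmetric matrices. We can now prove our main result.

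\begin{theorem}\label{thm:main}
Let $A\subseteq\ZZ^d$ be a set of $n$ points that is not a progression. Then $\MA_A$ has dimension $n-1$, and the following statements hold for $0\le i\le n-1$.
\begin{enumerate}[(a)]
\item If $A$ is symmetric, then $\deg(\MA_A)=2^{n-2}$ and
\begin{equation*}
\mu_i(\MA_A)=2^{\,n-2-i}\left(\binom ni-\binom{n_+}{n-i}-\binom{n_-}{n-i}\right).
\end{equation*}
The dual variety has codimension two, degree $n_+n_-$ and prime ideal $\langle\det T^+_\tau,\det T^-_\tau\rangle$.
\item If $A$ is not symmetric, then $\deg(\MA_A)=2^{n-1}$ and
\begin{equation*}
\mu_i(\MA_A)=2^{\,n-1-i}\binom ni .
\end{equation*}
The dual variety is the hypersurface of degree $n$ with prime ideal $\langle\det T_\tau\rangle$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:dim} gives the dimension and the inequality $N+1>n$. We have already checked (H1). Theorem~\ref{thm:ident} below, whose proof is independent of this section, gives (H2). In case (a) it holds with $r=2$ and $V=V_+\oplus V_-$, and in case (b) with $r=1$. Proposition~\ref{prop:quadratic} now yields \eqref{eq:main} and the statements on dual varieties. The formulas for $\mu_i$ are the coefficients of \eqref{eq:main}.
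\end{proof}

The degree formula of \cite[Theorem~3.9]{AP} is the case $A=[0,q]$ and $i=0$ of part (a).

\section{Identifiability}

\begin{theorem}\label{thm:ident}
Suppose that $A$ is not a progression and that $\theta\in V$ is generic. The solutions $\eta\in V$ of $\eta\eta^*=\theta\theta^*$ are $\pm\theta$ and $\pm J\theta$ if $A$ is symmetric, and $\pm\theta$ otherwise.
\end{theorem}

Statements of this kind are known in phase retrieval. The irreducibility argument for several variables goes back to Bruck and Sodin \cite{BS} and Hayes \cite{Hayes}, and it is used for boxes in \cite[Theorem~4.4]{AP}. In one variable, Jaganathan, Oymak and Hassibi \cite[Theorem~II.1]{JOH} proved the analogue for Hermitian autocorrelations. We need complex fibers without conjugation, so we include a proof.

\subsection{Collinear supports}

\begin{proof}[Proof of Theorem~\ref{thm:ident} when $A$ lies on a line]
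After a translation and a change of lattice, we may assume that $\{0,m\}\subseteq A\subsetneq\{0,1,\dots,m\}$ and $\gcd A=1$. A generic $\theta\in V$ has $m$ nonzero roots $\alpha$, and the $2m$ numbers $\alpha^{\pm1}$ are distinct. Indeed, this is an open condition satisfied by $1+2x^m$. For a subset $L$ of the roots, put
\begin{equation*}
\theta_L=a_m\prod_{\alpha\notin L}(x-\alpha)\prod_{\alpha\in L}(1-\alpha x),
\end{equation*}
so that $\theta_L\theta_L^*=\theta\theta^*$. Any solution $\eta\in V$ has degree $m$ and has exactly one root in each pair $\{\alpha,\alpha^{-1}\}$. Hence $\eta=\pm\theta_L$ for some $L$. The empty set gives $\theta$. The full set gives $x^m\theta^*$, which lies in $V$ exactly when $A$ is symmetric. It remains to show that $\theta_L\notin V$ when $j:=|L|$ satisfies $0<j<m$.

The map $x\mapsto(x^k)_{k\in A}$ from $\CC^*$ to $\PP^{n-1}$ is injective, since $0\in A$ and $\gcd A=1$. It parametrizes an irreducible nondegenerate curve of degree $m$, and the roots of $\theta$ form a hyperplane section of this curve. By the uniform position theorem \cite[Chapter~III, \S1]{ACGH}, the monodromy group of a generic hyperplane section of such a curve is the full symmetric group. Consequently, the pairs $(\theta,L)$, where $\theta\in V$ has $m$ distinct nonzero roots and $|L|=j$, form an irreducible finite cover of an open subset of $V$. The condition $\theta_L\in V$ is closed on this cover. It is therefore enough to find one pair that violates it.

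Let $\zeta$ be a primitive $m$th root of unity. Take $\theta=x^m-\varepsilon^m$ and $L=\{\varepsilon,\varepsilon\zeta,\dots,\varepsilon\zeta^{j-1}\}$. Then
\begin{equation*}
\theta_L=x^{m-j}\prod_{i=0}^{j-1}(1-\varepsilon\zeta^ix)\prod_{i=j}^{m-1}(1-\varepsilon\zeta^ix^{-1}).
\end{equation*}
For $0\le l\le s<m$, Gauss's binomial theorem shows that the $l$th elementary symmetric function of $1,\zeta,\dots,\zeta^{s-1}$ is
\begin{equation*}
\zeta^{l(l-1)/2}\prod_{i=1}^l\frac{1-\zeta^{s-i+1}}{1-\zeta^i}\ne0 .
\end{equation*}
So neither of the two products in $\theta_L$ has a vanishing coefficient. For $j-m\le l\le j$, the coefficient $[\theta_L]_{m-j+l}$ is thus a polynomial in $\varepsilon$ whose lowest term is a nonzero multiple of $\varepsilon^{|l|}$. For small $\varepsilon\ne0$, all exponents $0,\dots,m$ occur in $\theta_L$, and hence $\theta_L\notin V$.
\end{proof}

\subsection{Noncollinear supports}

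\begin{proof}[Proof of Theorem~\ref{thm:ident} when $A$ does not lie on a line]
The image of the monomial map $(\CC^*)^d\to\PP^{n-1}$ given by $A$ has dimension at least two. By Bertini's theorems (see \cite[Theorem~3.3.1]{Laz} for irreducibility), the preimage of a generic hyperplane is smooth and irreducible. Thus a generic $\theta\in V$ is prime in the Laurent polynomial ring, and so is $\theta^*$.

If $\eta\eta^*=\theta\theta^*$, then $\eta$ is prime as well, because $\eta$ and $\eta^*$ have equally many prime factors. Unique factorization gives $\eta=\lambda x^c\theta$ or $\eta=\lambda x^c\theta^*$, with $c\in\ZZ^d$ and $\lambda^2=1$. All coefficients $a_k$ are nonzero, so $\eta\in V$ forces $c=0$ in the first case and $A=c-A$ in the second.
\end{proof}

\section{Parameter Estimation}

We now apply Theorem~\ref{thm:main} to least squares estimation. We first treat arbitrary weights, then the orders $(1,k)$, and finally unit weights. Throughout, $A$ is not a progression.

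\subsection{Weighted least squares estimation}

Given empirical autocovariances $\hat\ga\in W$ and weights $w=(w_t)_{t\in D}$, one minimizes
\begin{equation*}
\sum_{t\in D}w_t\big(\ga(t)-\hat\ga(t)\big)^2
\end{equation*}
over the model. Let $\ED_w(\MA_A)$ be the number of complex critical points on the smooth locus of the cone $\Ga_A(V)$, for generic $\hat\ga$. Weights are positive in applications, but we allow any nonzero complex values. The ED degree in \cite{AP} is the case $w=\mathbf 1$ of unit weights.

For $\ga\in W$, write $w\ga\in W^*$ for the linear form with coordinates $w_t\ga(t)$. The count is controlled by a single quartic form on $V$:
\begin{equation*}
F_w(\theta)=\sum_{t\in D}w_t\,[\theta\theta^*]_t^2,\qquad\nabla F_w(\theta)=4\,T_{w\Ga_A(\theta)}\,\theta .
\end{equation*}

\begin{theorem}\label{thm:ED}
For all nonzero weights,
\begin{equation}\label{eq:ED}
\ED_w(\MA_A)\le
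\begin{cases}
\tfrac14\,(3^{\lceil n/2\rceil}-1)(3^{\lfloor n/2\rfloor}-1)&\text{if $A$ is symmetric,}\\[2pt]
\tfrac12\,(3^n-1)&\text{otherwise.}
\end{cases}
\end{equation}
The inequality is strict if and only if there is a nonzero $\theta\in V$ with $\nabla F_w(\theta)=0$ for which, in the symmetric case, both blocks $T^\pm_{w\Ga_A(\theta)}$ are singular. In particular, equality holds whenever the discriminant of $F_w$ does not vanish. This discriminant is a nonzero polynomial in $w$ with rational coefficients.
\end{theorem}
\begin{proof}
Let $C$ be the conormal cone of $\MA_A$. A smooth point $\ga$ of $\Ga_A(V)$ is critical for $\hat\ga$ exactly when $(\ga,w(\hat\ga-\ga))\in C$. The part of $C$ over the singular points has dimension at most $N$. Hence $\ED_w(\MA_A)$ is the number of preimages of a generic point of $W$ under
\begin{equation*}
\pi_w\colon C\to W,\qquad(\ga,\tau)\mapsto\ga+w^{-1}\tau .
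\end{equation*}
View $C$ as the cone over an $N$-dimensional variety $\PP C\subseteq\PP(W\oplus W^*)$. Then $\pi_w$ is the linear projection with center $\Lambda_w=\{\tau=-w\ga\}$. By \eqref{eq:conormal}, the center meets $\PP C$ if and only if there is a $\theta$ as in the statement.

If $\Lambda_w$ misses $\PP C$, then the projection is finite and $\ED_w(\MA_A)=\deg\PP C$. Suppose that $\Lambda_w$ meets $\PP C$, and intersect $\PP C$ with the linear span of $\Lambda_w$ and $(\hat\ga,0)$. The intersection consists of $\ED_w(\MA_A)$ isolated points outside $\Lambda_w$ and at least one component inside $\Lambda_w$. By the refined B\'ezout theorem \cite[Example~8.4.2]{Fulton}, a linear section of $\PP C$ has at most $\deg\PP C$ irreducible components. Hence $\ED_w(\MA_A)<\deg\PP C$.

Since $\Ga_A^{-1}(0)=\{0\}$, the quartics $F_w$ form a linear system without base points on $\PP(V)$. By Bertini's theorem its generic member is smooth, so the discriminant is not identically zero. Choose $w$ with nonzero discriminant and rescale the coordinates by $\sqrt{w_t}$. The conormal variety then misses the diagonal of $\PP^N\times\PP^N$. Under this hypothesis the ED degree is the sum of the polar degrees \cite[Theorem~5.4]{DHOST}. Thus $\deg\PP C$ is the value of \eqref{eq:main} at $z=1$, which is the right side of \eqref{eq:ED}.
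\end{proof}

\subsection{Random fields of order $(1,k)$}

For $q=(1,k)$ we have $n_+=n_-=k+1$. Theorem~\ref{thm:ED} therefore gives
\begin{equation*}
\ED_{\mathbf 1}(\MA_{(1,k)})\le\frac{(3^{k+1}-1)^2}{4},
\end{equation*}
which is one inequality of \cite[Conjecture~5.3]{AP}. To reach equality, it is enough to vary two parameters, whatever the value of $k$. The reason is the following lemma. Its proof adapts the Wronskian argument behind the Mason--Stothers theorem.

\begin{lemma}\label{lem:gap}
Let $p\in\CC[y]$ be nonzero of degree at most $k$. Then $[p^2p^*]_j\ne0$ for some $j\in\{0,\dots,k\}$.
\end{lemma}
\begin{proof}
The \emph{width} of a nonzero Laurent polynomial is its highest exponent minus its lowest one. Widths add under multiplication. Let $\ell$ be the width of $p$, and put $f=pp^*$ and $\tilde p=y^kp^*$. The extreme exponents of $f$ are $\pm\ell$.

Suppose that $fp$ has no terms of degree $0,\dots,k$. Then neither has $f\tilde p=y^k(fp)^*$, and we can write
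\begin{equation*}
fp=L+R,\qquad f\tilde p=\tilde L+\tilde R,
\end{equation*}
where $L,\tilde L$ have exponents in $[-\ell,-1]$ and $R,\tilde R$ have exponents in $[k+1,k+\ell]$. The lowest exponent of $fp$ is at most $k$ and the highest is at least $0$, so $L$ and $R$ are nonzero. Each of the Laurent polynomials
\begin{equation*}
L\tilde R-\tilde LR\qquad\text{and}\qquad LR'-L'R
\end{equation*}
is zero or has width at most $2\ell-2$.

The first equals $f\cdot(L\tilde p-\tilde Lp)$, and $f$ has width $2\ell$. Hence $L\tilde p=\tilde Lp$, so $p$ divides $Lp^*$ in $\CC[y^{\pm1}]$. The second equals
\begin{equation*}
L\,(p^2p^*)'-L'p^2p^*=2pp'\,(Lp^*)+p^2\big(L\,(p^*)'-L'p^*\big).
\end{equation*}
It is divisible by $p^2$, which has width $2\ell$, so it vanishes too. Then $R/L$ is constant. This is impossible, because $L$ and $R$ are nonzero and have no exponent in common.
\end{proof}

\begin{proposition}\label{prop:two}
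Let $q=(1,k)$. Give weight $s\neq0$ to the lag $(0,0)$, weight $1$ to the lags $(0,j)$ with $j>0$, and weight $u\neq0$ to all lags $(1,j)$. For $(s,u)$ outside an algebraic curve defined over $\QQ$,
\begin{equation*}
\ED_w(\MA_{(1,k)})=\frac{(3^{k+1}-1)^2}{4}.
\end{equation*}
In particular, if $s$ and $u$ are algebraically independent over $\QQ$, then this holds for all $k\ge1$ at once.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:ED}, it suffices to find one pair $(s,u)$ for which $\nabla F_w$ vanishes only at the origin. Write $\theta=p_0(y)+x\,p_1(y)$ and $f_i=p_ip_i^*$, so that
\begin{equation*}
\theta\theta^*=(f_0+f_1)+x\,p_1p_0^*+x^{-1}p_0p_1^* .
\end{equation*}
The squares of the coefficients of a Laurent polynomial $h$ sum to $[hh^*]_0$. For $(s,u)=(1/2,-1)$ we therefore get
\begin{equation*}
F_w=\tfrac12\big[(f_0+f_1)^2\big]_0-[f_0f_1]_0=\tfrac12[f_0^2]_0+\tfrac12[f_1^2]_0 .
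\end{equation*}
The partial derivative with respect to $[p_i]_j$ is $2[p_i^2p_i^*]_j$. By Lemma~\ref{lem:gap}, these all vanish only if $p_0=p_1=0$.
\end{proof}

\subsection{Unit weights}

For unit weights we have $2F_{\mathbf 1}=[(\theta\theta^*)^2]_0+\ga(0)^2$. The condition $\nabla F_{\mathbf 1}(\theta)=0$ becomes
\begin{equation}\label{eq:unit}
[\theta^2\theta^*]_k+\ga(0)\,a_k=0\quad\text{for all }k\in A .
\end{equation}
Here $[\theta^2\theta^*]_k$ is the sum of $a_la_ma_o$ over all $l,m,o\in A$ with $l+m-o=k$. We call such a triple \emph{trivial} if $o\in\{l,m\}$. The trivial triples contribute $a_k(2\ga(0)-a_k^2)$.

\begin{example}
Suppose that $n\ge3$ and that all nonzero differences in $A$ are distinct, as for $A=\{0,e_1,\dots,e_d\}$ with $d\ge2$. Then $A$ is not symmetric and all triples are trivial, so \eqref{eq:unit} reads $a_k(3\ga(0)-a_k^2)=0$. If exactly $\nu$ coefficients are nonzero, summing their squares gives $\ga(0)=3\nu\ga(0)$. Hence $\ga(0)=0$ and $\theta=0$. We conclude that $\ED_{\mathbf 1}(\MA_A)=(3^n-1)/2$.
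\end{example}

This example and the computations in \cite{AP} suggest that unit weights might always attain the bound \eqref{eq:ED}. They do not, even for boxes.

\begin{proposition}\label{prop:nine}
For $d\ge9$ and every order $q$, the number $\ED_{\mathbf 1}(\MA_q)$ is strictly smaller than the bound in \eqref{eq:ED}.
\end{proposition}
\begin{proof}
First let $d=9$ and $q=(1,\dots,1)$. We claim that
\begin{equation*}
\theta=x_1x_3+x_1x_4+x_2x_3-x_2x_4+\sqrt{-1}\,(x_5+x_6)(x_7+x_8+x_9)+\sqrt3\,x_1x_2\cdots x_9
\end{equation*}
solves \eqref{eq:unit}. Note that $\ga(0)=4-6+3=1$. Identify the points of $\{0,1\}^9$ with subsets of $\{1,\dots,9\}$. The exponents of $\theta$ are then the full set and the ten edges of the disjoint union of the complete bipartite graphs $K_{2,2}$ and $K_{2,3}$.

Let $l,m,o$ be exponents of $\theta$. The vector $k=l+m-o$ lies in $\{0,1\}^9$ exactly when $l\cap m\subseteq o\subseteq l\cup m$. This forces $o\in\{l,m\}$ if $l=m$, if one of $l,m$ is the full set, or if $l,m$ are edges with a common vertex. In a nontrivial triple, $l$ and $m$ are therefore opposite edges of a four-cycle, and $o$ and $k$ are its other two edges. In particular, \eqref{eq:unit} holds at every $k$ with $a_k=0$.

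Now let $a_k\ne0$. In both components of the graph, each four-cycle through $k$ contributes $2a_la_ma_o=-2a_k$. If $c_k$ denotes the number of these cycles, the left side of \eqref{eq:unit} equals
\begin{equation*}
a_k\,(3-a_k^2-2c_k).
\end{equation*}
The pair $(a_k^2,c_k)$ is $(1,1)$ on $K_{2,2}$, it is $(-1,2)$ on $K_{2,3}$, and it is $(3,0)$ for the full set. The expression vanishes in each case, which proves the claim.

For general $d\ge9$ and $q$, replace $x_i$ by $x_i^{q_i}$ in $\theta$. All exponents of $\theta^2\theta^*$ then lie in $q_1\ZZ\times\dots\times q_9\ZZ\times\{0\}$. This lattice meets $[0,q]$ in the rescaled copy of $\{0,1\}^9$, so \eqref{eq:unit} still holds. The exponent $(q_1,\dots,q_9,0,\dots,0)$ occurs in $\theta$, but its reflection in the center of the box does not. Hence both components of $\theta$ in $V_+\oplus V_-$ are nonzero. They lie in the kernels of the two blocks $T^\pm_{\mathbf 1\Ga_A(\theta)}$, and Theorem~\ref{thm:ED} gives the strict inequality.
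\end{proof}

The equality in \cite[Conjecture~5.3]{AP} thus cannot follow from a statement about all boxes. By Theorem~\ref{thm:ED}, it would follow if the cubic system \eqref{eq:unit} had no nonzero complex solution for any box of order $(1,k)$. We leave this question open.

\end{document}
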